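# Condition-based Maintenance for Multi-component Systems in Polynomial Time: An Exact Two-stage Algorithm and a 2.59-Approximation for Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition-based maintenance (CBM) of components that share a setup cost leads to a stochastic program with exponentially many states. Zhu and Xiang solved the two-stage case exactly, with a worst-case bound of $O(2^n)$ for $n$ components, and treated longer horizons heuristically. We first solve the two-stage model exactly in $O(n\log n)$ operations. Our main result covers any number of stages. Under stochastically monotone degradation, a randomized policy that runs in time polynomial in the input size, the horizon and $1/\varepsilon$ has expected cost at most $2+1/(e-1)+\varepsilon\approx2.582+\varepsilon$ times the optimum. The guarantee persists when degradation is driven by observed shocks with arbitrary dependence across components and stages. We also show that exact optimization is #P-hard with three stages, and that the multi-stage model has no polynomial-time approximation scheme unless P = NP. Both hardness results hold for independent, monotone components.

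## 1. Introduction

Wind farms, pipeline networks and process plants contain many components that wear out at random rates. Inspections reveal the condition of each component, and condition-based maintenance (CBM) uses this information to decide which ones to renew. Preventive maintenance (PM) discards some remaining life. Corrective maintenance (CM) waits for a failure and usually costs more.

These decisions cannot be made one component at a time. Sending a crew or stopping production incurs a setup cost that is paid once, however many components are maintained. This economic dependence rewards grouping. Components may also be stochastically dependent, for example through common loads.

Zhu and Xiang [1] formulated CBM with economic dependence as a multi-stage stochastic integer program. Their main theorem [1, Proposition 4] states that a search over subsets of components solves the two-stage model exactly. Its worst-case bound is $O(2^n)$. For longer horizons they solve two-stage models on a rolling basis, without a performance guarantee.

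In this paper, we replace the exponential bound by a nearly linear one and obtain a guarantee for every horizon. There are three contributions.

(1) Solve the two-stage model exactly in $O(n\log n)$ operations, for arbitrary transition matrices (Propositions 1 and 3).

(2) Approximate the multi-stage model within $2+1/(e-1)+\varepsilon$ in polynomial time (Proposition 4). The factor does not depend on the numbers of components, states or stages. We assume the classical monotonicity condition of Derman [2], but allow stochastic dependence, which [1] lists as future research.

(3) Prove that an exact method for three stages would solve a #P-hard problem, and that some constant loss is unavoidable over long horizons (Propositions 5 and 6).

Section 2 discusses earlier work and Section 3 states the models. Section 4 derives the properties behind the algorithms of Section 5. Section 6 gives the hardness results and Section 7 concludes. Proofs are collected in the Appendix.

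## 2. Literature review

We first discuss maintenance models and then the algorithmic ideas that we borrow.

### 2.1. Multi-component maintenance

De Jonge and Scarf [3] survey the field. Methods for systems with a shared setup cost include dynamic grouping [4], stochastic programming with random lifetimes [5, 6], numerical solution of Markov decision processes [7], and prognostics-based heuristics [8]. These methods do not provide a constant worst-case ratio in polynomial time.

More is known for deterministic lifetimes. Almgren et al. [9] prove NP-hardness when costs vary over time. Levi et al. [10] give constant-factor algorithms for modular systems with fixed cycle limits. Neither model has inspection outcomes to which a policy can adapt.

### 2.2. Approximation algorithms and complexity

Sorting by a ratio is a known way to minimize a linear function plus a concave function of another linear function; see Shen et al. [11]. Our two-stage result is of this kind. Its proof uses the single-component exchange conditions of [1].

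Our multi-stage policy combines four existing ideas.

- Balancing one type of cost against another was developed for stochastic inventory control by Levi et al. [12].
- Spending one setup cost on items that will soon need service comes from the 3-competitive joint replenishment algorithm of Buchbinder et al. [13]. Azar and Touitou [14] use related investment counters.
- The constant $e/(e-1)$ and the fractional update that attains it come from work on ski rental and TCP acknowledgment [15, 16].
- Exchanging a simulated scenario with the real one is central to boosted sampling [17].

The algorithm of [13] knows the future delay cost of every pending request, whereas a maintenance planner does not know future degradation. Without such knowledge, online joint replenishment has competitive ratio $\Omega(\sqrt n)$ against hindsight [18, 19]. We compare with the best nonanticipative policy instead. That policy, like ours, cannot distinguish the real future from a simulated one.

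Our hardness proofs follow the general pattern of counting reductions for stochastic programs [20, 21] and of the APX-hardness proof for joint replenishment with deadlines [22]. They need new constructions, because neither costs nor transition matrices vary over time in [1].

We are not aware of a published polynomial-time policy with a constant guarantee for the multi-stage model of [1].

## 3. Model development

**Notation.**

- $n,\ T$: numbers of components and decision stages
- $m\ge2$: number of states; state 1 is new and state $m$ is failed
- $g_{it}$: state of component $i$ at the inspection in stage $t$
- $Q_i$: transition matrix of component $i$, with $Q_i(m,m)=1$
- $c_i\ge0$: PM cost of component $i$
- $c_i+d_i$: CM cost of component $i$, where $d_i\ge0$
- $K>0$: setup cost
- $x_{it}$: 1 if component $i$ is maintained at stage $t$, and 0 otherwise
- $z_t=\max_i x_{it}$: setup indicator
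- $s_{it}$: last stage in $\{1,\dots,t\}$ at which $i$ is maintained, or 0 if there is none

The initial states are given. At each stage the planner observes all states and selects components for maintenance. Every failed component must be selected. Selected components return to state 1, and all components then make independent transitions. The model of [1] can be written as follows.

**Multi-stage model (P1).** Let $V_{T+1}=0$ and

$$
V_t(g)=\min_x\Big\{K\mathbf 1[x\ne0]+\sum_i\big(c_ix_i+d_i\mathbf 1[g_i=m]\big)+\sum_{g'}V_{t+1}(g')\prod_iQ_i(h_i,g_i')\Big\}.
$$

The minimum is over $x\in\{0,1\}^n$ with $x_i=1$ whenever $g_i=m$. The post-decision state is $h_i=1$ if $x_i=1$, and $h_i=g_i$ otherwise. We write $V^*$ for the optimal cost from the initial states.

**Two-stage model (P2).** When $T=2$, only failed components are maintained at the second stage. Define

$$
p_i(0)=1-Q_i(g_{i1},m),\qquad p_i(1)=1-Q_i(1,m),\qquad f_i(x)=c_ix+(c_i+d_i)(1-p_i(x)).
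$$

Up to an additive constant, the first-stage decision minimizes

$$
C(x)=K\mathbf 1[x\ne0]+\sum_i f_i(x_i)-K\prod_ip_i(x_i). \tag{1}
$$

For longer horizons we assume that a worse state leads to a stochastically worse next state.

**Definition 1.** P1 is *monotone* if $\sum_{g'\ge g}Q_i(h,g')$ is nondecreasing in $h$ for all $i$ and $g$.

For example, gamma degradation, which is used in the experiments of [1], is monotone when each state is represented by a level in its discretization interval. Our guarantee holds in the following larger model.

**Multi-stage model with dependent shocks (P3).** Let $\xi=(\xi_2,\dots,\xi_T)$ be exogenous shocks with any joint distribution. The planner observes $\xi_t$ before deciding at stage $t$. A component left in state $h$ at stage $t-1$ is found in state $\varphi_{it}(h,\xi_t)$ at stage $t$. The map $\varphi_{it}$ is nondecreasing in $h$, and $\varphi_{it}(m,\cdot)=m$. Costs and constraints are those of P1.

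We assume that the planner can sample future shocks given past shocks, evaluate $\varphi_{it}$, and evaluate

$$
q_{it}(h)=\Pr\big(\varphi_{i,t+1}(h,\xi_{t+1})=m\mid\xi_2,\dots,\xi_t\big)\quad(t<T),\qquad q_{iT}(h)=0.
$$

A policy may use the observed shocks and independent random numbers.

Monotone P1 is a special case of P3. Let $\xi_t$ consist of $n$ uniform variables on $(0,1]$, all independent across components and stages. Move component $i$ from $h$ to the least $g$ with $\sum_{g'\le g}Q_i(h,g')\ge\xi_{it}$. This map is nondecreasing in $h$ by Definition 1.

The planner in P1 sees only the transition. It can, however, draw $\xi_{it}$ uniformly from the interval of values that produce that transition. Given the past, shocks and states then have the same joint distribution as in P3. Policies therefore transfer between the two models at the same expected cost.

Running times count arithmetic operations and random draws. Polynomial time means polynomial in $T$ and the size of the remaining input.

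## 4. Structural properties

We establish two properties. The first reduces P2 to at most $n+2$ candidate solutions. The second expresses the multi-stage cost in terms of installation stages.

**Definition 2.** The *default action* $b_i$ of a failed component is 1. For a working component, it is the action with the smaller value of $f_i$, with ties resolved in favor of a larger $p_i$. A working component is *switchable* if $p_i(1-b_i)>p_i(b_i)$. Its *index* is then

$$
\kappa_i=\frac{f_i(1-b_i)-f_i(b_i)}{1-r_i},\qquad\text{where}\quad r_i=\frac{p_i(b_i)}{p_i(1-b_i)}.
$$

Order the switchable components by nondecreasing index. Let $x^{(k)}$ be obtained from $b$ by switching the first $k$ of them.

**Proposition 1.** *For arbitrary transition matrices, P2 has an optimal solution that is either the zero vector or one of $x^{(0)},x^{(1)},\dots$.*

The proof is in Appendix A.1.

The index measures what a component pays for a relative gain in the probability that the whole system survives. It does not involve the setup cost, which affects only the choice among the candidates.

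We next turn to P3. For $1\le s\le t$, let $X_{it}(s)$ be the state at stage $t$ of a unit of component $i$ that was installed at stage $s$ and not touched afterwards. Let $X_{it}(0)$ be the corresponding state of the initial unit. All these states are computed from the same shocks. Define the *loss*

$$
L_{it}(s)=\begin{cases}d_i\big(q_{it}(X_{it}(s))-q_{it}(1)\big),&X_{it}(s)<m,\\ +\infty,&X_{it}(s)=m.\end{cases}
$$

**Proposition 2.** *The loss $L_{it}(s)$ is determined by $\xi_2,\dots,\xi_t$, is nonincreasing in $s$, and satisfies $L_{it}(t)=0$. A policy is feasible exactly when all its losses $L_{it}(s_{it})$ are finite. Its expected cost is then $V_0+\bar V$, where $V_0\ge0$ does not depend on the policy and*

$$
\bar V=\mathbb E\sum_t\Big(Kz_t+\sum_ic_ix_{it}+\sum_iL_{it}(s_{it})\Big). \tag{2}
$$

The proof is in Appendix A.2.

Thus one policy can have a smaller loss than another only if it maintained the component more recently. This is the only feature of degradation that our analysis uses. In particular, a nonnegative operating cost that increases with the post-decision state can be included in the same way.

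## 5. Solution algorithms

Algorithm 1 solves P2 using Proposition 1. Algorithm 2 approximates P3, and hence monotone P1, using Proposition 2.

### 5.1. Algorithm 1

> **Algorithm 1: Exact solution of P2**
>
> 1. Compute the default actions and the indices.
> 2. Sort the switchable components by index.
> 3. Evaluate (1) at every $x^{(k)}$, and at the zero vector if no component has failed.
> 4. Return the cheapest candidate.

**Proposition 3.** *Algorithm 1 solves P2 exactly in $O(n\log n)$ operations.*

The proof is in Appendix A.3.

### 5.2. Algorithm 2

Algorithm 2 holds a *review* whenever the losses it tracks add up to the setup cost. At a review it simulates the future and sets money aside for the components that would cause the next review. This money pays for their maintenance.

Fix $\varepsilon\in(0,1]$ and put

$$
\eta=\frac1{e-1},\qquad M=\Big\lceil\frac5\varepsilon\Big\rceil,\qquad N=\Big\lceil\frac{25n}\varepsilon\Big\rceil,\qquad\hat c_i=c_i+\frac KN.
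$$

Choose a rational $\rho$ with $1+\eta+1/M\le\rho\le1+\eta+2/M$. Note that $\rho<2$.

**Copies and accounts.** The algorithm follows $M$ virtual copies of each component, all driven by the real shocks. A *table* $\sigma=(\sigma_{ik})$ records their installation stages. The real component imitates one randomly chosen copy.

Each component also has an account. Whenever its balance is at least $\hat c_i/M$, that amount is withdrawn and the next copy in cyclic order is renewed. Renewing a copy sets its entry in $\sigma$ to the current stage. We write

$$
\pi_{it}(\sigma,y)=\frac1M\big|\{k:L_{it}(\sigma_{ik})>y\}\big|
$$

for the fraction of copies whose loss exceeds the level $y$.

**Charges.** Fix a stage $a\ge0$, a table $\sigma$ with entries at most $a$, and a shock sequence $\xi$. Go through the pairs $(t,i)$ with $t>a$ in lexicographic order. Define the *charge* and the associated deposit by

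$$
\beta_{it}(a,\sigma,\xi)=\min\Big\{\max_kL_{it}(\sigma_{ik}),\ K-\text{(sum of the preceding charges)}\Big\}, \tag{3}
$$

$$
\delta_{it}(a,\sigma,\xi)=\int_0^{\beta_{it}(a,\sigma,\xi)}\big(\rho-\pi_{it}(\sigma,y)\big)\,dy. \tag{4}
$$

The charges sum to at most $K$. Those of stage $t$ depend only on shocks up to stage $t$.

> **Algorithm 2: Simulation-based balancing for P3**
>
> Start with empty accounts, $a=0$, and tables $\sigma=\bar\sigma=0$. For each $i$, draw $k_i$ uniformly from $\{1,\dots,M\}$. At each stage $t=1,\dots,T$:
>
> 1. Set $\gamma_{it}=\beta_{it}(a,\bar\sigma,\xi)$ for every $i$, using the observed shocks. If the charges of stages $a+1,\dots,t$ sum to less than $K$, do nothing at this stage. Otherwise hold a review, consisting of Steps 2–5.
> 2. For each $i$, raise $\gamma_{it}$ continuously as long as $\pi_{it}(\sigma,\gamma_{it})>0$. Meanwhile, deposit into account $i$ at rate $\rho-\pi_{it}(\sigma,\gamma_{it})$ per unit increase. Renewals change $\sigma$ immediately.
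> 3. For $j=1,\dots,N$, let $\sigma^j$ be the current table. Form $\xi^j$ by appending a fresh conditional sample of the future to the observed shocks. Deposit $\frac1N\sum_{t'>t}\delta_{it'}(t,\sigma^j,\xi^j)$ into each account $i$.
> 4. Draw $J$ uniformly from $\{1,\dots,N\}$. Set $\bar\sigma=\sigma^J$ and $a=t$.
> 5. Maintain exactly those components $i$ with $\sigma_{i,k_i}=t$.

Step 2 handles current losses that exceed the charges, including failures. Step 3 handles future losses. In Step 4, the table that triggers the next review is drawn from those used in the simulations. This makes the real charges equal in expectation to the simulated ones, so no concentration bound is needed.

The next proposition is our main result.

**Proposition 4.** *For every instance of P3, and in particular for every monotone instance of P1, Algorithm 2 is feasible and has expected cost at most*

$$
\Big(2+\frac1{e-1}+\varepsilon\Big)V^*.
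$$

*Each stage requires $O(n/\varepsilon)$ simulated futures and $O(n^2T/\varepsilon^2)$ operations and evaluations of $\varphi$ and $q$.*

The proof is in Appendix A.4.

In P1, an evaluation takes $O(\log m)$ operations once the cumulative rows of the matrices are tabulated. Taking $\varepsilon=0.008$ gives the factor 2.59. The factor is smaller when CM costs no more than PM.

**Corollary 1.** *If $d_i=0$ for all $i$, then Algorithm 2 with $M=1$ and $\rho=2$ has expected cost at most $(2+\varepsilon)V^*$.*

The proof is in Appendix B.1.

## 6. Computational complexity

This section examines how far the two algorithms can be improved, and compares them with the rolling horizon. The comparison is analytical, and we report no numerical experiments.

### 6.1. Three stages

Given positive integers $w_1,\dots,w_r$ and $K$, it is #P-hard to count the subsets of total weight less than $K$ [23]. We reduce this problem to P1.

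**Proposition 5.** *Finding an optimal first-stage decision in P1 is #P-hard under Turing reductions, even when $T=3$, $m=4$, and all components have the same monotone, upper triangular transition matrix.*

The proof is in Appendix A.5.

### 6.2. Long horizons

For some constant $\zeta>0$, it is NP-hard to approximate the size of a minimum vertex cover within $1+\zeta$ in graphs of maximum degree three [24, 25]. This yields the following bound.

**Proposition 6.** *There is a constant $\varepsilon_0>0$ such that approximating $V^*$ in P1 within $1+\varepsilon_0$ is NP-hard. This holds even when all matrices are monotone and upper triangular and all $d_i=0$. On these instances, no randomized polynomial-time policy guarantees the factor $1+\varepsilon_0/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix A.6.

### 6.3. A case in which the rolling horizon fails

Let $T=2n$, $m=2n+1$, $K=1$, $c_i=1/n$ and $d_i=0$. Every component moves up one state per stage. Component $i$ starts in state $2n+2-2i$, so it fails at stage $2i$ if left alone.

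Maintaining everything at stage 1 costs 2 and prevents all failures. An optimal solution of P2, however, never maintains a working component that will survive to the next stage. The rolling horizon therefore maintains component $i$ at stage $2i-1$ or $2i$. It pays for $n$ different setups, at a total cost of $n+1$.

Hence the rolling horizon can lose a factor of $(n+1)/2$ on a monotone instance, even when every two-stage model is solved exactly.

## 7. Conclusion and future research

The two-stage CBM model can be solved by sorting, while the three-stage model is already #P-hard. Under monotone degradation, every horizon admits a polynomial-time 2.59-approximation, even with dependent observed shocks. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best factor attainable in randomized polynomial time is therefore a constant greater than 1 and at most $2+1/(e-1)$.

We have not determined that constant, and our multi-stage guarantee does not cover nonmonotone degradation. Maintenance budgets, imperfect repair and several levels of setup cost are further directions for study.

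## Appendix

### A.1. Proof of Proposition 1

Let $f(x)=\sum_if_i(x_i)-K\prod_ip_i(x_i)$. Among the feasible minimizers of $f$, choose $x$ to differ from $b$ in as few components as possible. Resetting a nonswitchable component to its default neither raises $f_i$ nor lowers $p_i$. Hence only switchable components differ from $b$.

Put $P=K\prod_ip_i(x_i)$. If $P=0$, then $f(b)\le\sum_if_i(b_i)\le f(x)$, so $x=b=x^{(0)}$.

Suppose that $P>0$, and let $i$ be switchable.

- If $x_i\ne b_i$, undoing the switch changes $f$ by $(1-r_i)(P-\kappa_i)$. This is nonnegative, so $\kappa_i\le P$.
- If $x_i=b_i$, then $r_i>0$ because $P>0$. Switching changes $f$ by $(1-r_i)(\kappa_i-P/r_i)$. This is nonnegative, so $\kappa_i\ge P/r_i>P$.

The switched components are thus exactly those with $\kappa_i\le P$, and $x=x^{(k)}$ for some $k$.

Finally, every feasible $x'\ne0$ satisfies $C(x')=K+f(x')\ge K+f(x)\ge C(x)$. So either $x$ or the zero vector is optimal. ∎

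### A.2. Proof of Proposition 2

For $s'<s$ we have $X_{is}(s)=1\le X_{is}(s')$. The maps $\varphi_{it}$ preserve this inequality at all later stages. Since $q_{it}$ is nondecreasing, $L_{it}(s)$ is nonincreasing in $s$. The other two properties of $L$ follow from its definition.

The post-decision state of component $i$ is $X_{it}(s_{it})$. Feasibility means that this state is never $m$, which is equivalent to finite losses.

For a feasible policy and $t<T$, conditioning on the history through stage $t$ gives

$$
\mathbb E\,d_i\mathbf 1[g_{i,t+1}=m]=\mathbb E\,d_iq_{it}(X_{it}(s_{it}))=\mathbb E\,L_{it}(s_{it})+d_i\,\mathbb E\,q_{it}(1).
$$

Its losses at stage $T$ are zero. Summing gives (2), with $V_0=\sum_id_i\mathbf 1[g_{i1}=m]+\sum_{i,t}d_i\,\mathbb E\,q_{it}(1)$. ∎

### A.3. Proof of Proposition 3

Optimality follows from Proposition 1. After sorting, compute prefix sums of $f_i(1-b_i)-f_i(b_i)$, prefix products of $p_i(1-b_i)$, suffix products of $p_i(b_i)$, and a running count of maintained components. The nonswitchable components contribute the same terms to every $x^{(k)}$. Each $C(x^{(k)})$ then takes constant time, so sorting dominates the running time. ∎

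### A.4. Proof of Proposition 4

Let $D=\sum_{i,t}\gamma_{it}$, using the final value of each $\gamma_{it}$. We bound the algorithm's cost in terms of $\mathbb ED$, and then bound $\mathbb ED$ in terms of the cost of any feasible policy.

A *phase* consists of the stages after one review, up to and including the next. The first phase starts at stage 1 and the last ends at stage $T$. When written without arguments, $\beta_{it}$ and $\delta_{it}$ refer to the real shocks and to the values of $a$ and $\bar\sigma$ at the start of stage $t$.

The charges in a phase sum to at most $K$, with equality if the phase ends in a review. For the $a$ and $\bar\sigma$ of a given phase, (3) and (4) vanish at all stages after that phase.

**(1) An exchange identity.** Fix a stage $a$, and let $I_a$ indicate that it is a review. For any nonnegative measurable function $\Psi$ of a table and a shock sequence, the variables of that review satisfy

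$$
\mathbb E\Big[I_a\,\frac1N\sum_{j=1}^N\Psi(\sigma^j,\xi^j)\Big]=\mathbb E\big[I_a\,\Psi(\sigma^J,\xi)\big]. \tag{5}
$$

To see this, condition on all observations and random draws made before sample $j$. They determine $I_a$ and $\sigma^j$, and under this conditioning $\xi^j$ and $\xi$ have the same distribution. We may therefore replace $\xi^j$ by $\xi$ in term $j$. Since $J$ is uniform and independent of the tables and of $\xi$, identity (5) follows.

**(2) The algorithm's cost.** Let $\sigma'$ be the table at the end of stage $t$. The average loss of the copies of $i$ is

$$
\bar L_{it}=\int_0^\infty\pi_{it}(\sigma',y)\,dy.
$$

Table entries only increase. By Proposition 2, $\pi_{it}(\sigma',y)$ is therefore at most its value under any earlier table. This includes the table $\bar\sigma$ in force at the start of stage $t$.

The integrand vanishes for $y\ge\gamma_{it}$. At a review, this is the stopping condition of Step 2. That step ends at a finite level, because it deposits at rate at least $\rho-1>0$, and $M$ renewals make all current losses zero. At any other stage the budget in (3) is not exhausted, so $\gamma_{it}=\max_kL_{it}(\bar\sigma_{ik})$.

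In particular, every copy has finite loss after every decision. The real component coincides with copy $k_i$, so the policy is feasible.

Let $\delta'_{it}$ be the amount deposited in Step 2, or zero if there is no review. The integral over $[0,\beta_{it})$ is at most $\rho\beta_{it}-\delta_{it}$ by (4). The integral over $[\beta_{it},\gamma_{it})$ is at most $\rho(\gamma_{it}-\beta_{it})-\delta'_{it}$. Hence

$$
\bar L_{it}+\delta_{it}+\delta'_{it}\le\rho\gamma_{it}. \tag{6}
$$

By (5), the expected total deposit in Step 3 equals the expected sum of the $\delta_{it}$ over all phases except the first. The expected total of all deposits is thus at most $\mathbb E\sum_{i,t}(\delta_{it}+\delta'_{it})$.

The labels $k_i$ are independent of the shocks and tables. The expected real loss is therefore $\mathbb E\bar L_{it}$. Likewise, each renewal of a copy contributes at most $c_i/M\le\hat c_i/M$ to the expected real maintenance cost. So $\mathbb E\sum_{i,t}c_ix_{it}$ is at most the expected total deposit.

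By (6), losses and component costs together have expectation at most $\rho\,\mathbb ED$. Setups occur only at reviews, so they cost at most $\sum_{i,t}\beta_{it}\le D$. We conclude that

$$
\bar V^{\rm alg}\le(1+\rho)\,\mathbb ED. \tag{7}
$$

**(3) Comparison with another policy.** Fix any feasible policy, called the benchmark, and run it on the same shocks. Conditioning on its random numbers, we may take it to be deterministic. Mark its decisions with asterisks, let $L^*_{it}=L_{it}(s^*_{it})$, and let $\bar V^*$ be its value of (2).

Let $v_{it}$ be the length of $\{y\in[\beta_{it},\gamma_{it}):y\ge L^*_{it}\}$. It is zero unless $t$ is a review. Splitting the interval $[0,\gamma_{it})$ gives

$$
\gamma_{it}\le L^*_{it}+(\beta_{it}-L^*_{it})^++v_{it}. \tag{8}
$$

Consider the sum of the middle terms over the phase that follows stage $a$. If the benchmark has a setup in this phase, the sum is at most $K$, the cost of that setup. Otherwise $s^*_{it}=s^*_{ia}$ throughout the phase. The sum then equals $\sum_i\Psi_{ia}(\bar\sigma,\xi)$, where

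$$
\Psi_{ia}(\sigma,\xi)=\sum_{t>a}\big(\beta_{it}(a,\sigma,\xi)-L_{it}(s^*_{ia})\big)^+.
$$

Here losses are evaluated on the shock sequence given as the argument, and $(-\infty)^+=0$. For the first phase this expression is zero, because $\bar\sigma=0$ and $s^*_{i0}=0$.

The stage $s^*_{ia}$ depends only on shocks up to stage $a$. It therefore has the same value on every $\xi^j$ as on $\xi$. This is where we use that the benchmark is nonanticipative. Summing (8) and applying (5) gives

$$
\mathbb ED\le\mathbb E\Big[\sum_{i,t}L^*_{it}+K\sum_tz^*_t\Big]+\mathbb E\sum_i\sum_{a\text{ a review}}\Big(v_{ia}+\frac1N\sum_j\Psi_{ia}(\sigma^j,\xi^j)\Big). \tag{9}
$$

**(4) The last sum in (9).** Fix a realization, a component $i$ and a stage $s$. We claim that the terms with $s^*_{ia}=s$ total zero if $s=0$, and at most $c_i+5K/N$ if $s\ge1$.

A copy installed at stage $s$ or later has loss at most $L_{it}(s)$, on every continuation of the shocks. If all copies are of this kind, Step 2 cannot raise the level beyond $L_{ia}(s)$, and each simulated charge is at most $L_{it}(s)$. Nothing is then added to the terms in question. This settles the case $s=0$.

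Let $s\ge1$. At any moment of a review with $s^*_{ia}=s$, write $u\hat c_i$ for the total deposited in account $i$ since the start of stage $s$. At least $\lfloor Mu\rfloor$ renewals have occurred since then. Renewals are cyclic, so once $u\ge1$ all copies have been renewed and nothing more is added.

While $u<1$, a fraction at least $u-1/M$ of the copies has been renewed. Hence, on every continuation and for all $t\ge a$,

$$
\rho-\pi_{it}(\sigma,y)\ge\rho-1+u-\frac1M\ge\eta+u\qquad\text{whenever }y\ge L_{it}(s). \tag{10}
$$

Define $\psi(u)=1/(\eta+u)$ for $u<1$, and $\psi(u)=0$ for $u\ge1$. This function is nonincreasing, with

$$
\psi(0)=e-1,\qquad\int_0^\infty\psi=\ln(1+1/\eta)=1.
$$

If an execution of Step 2 moves $u$ from $u_0$ to $u_1$, then (10) gives $v_{ia}\le\hat c_i\int_{u_0}^{u_1}\psi$.

Suppose that round $j$ of Step 3 moves $u$ from $u_0$ to $u_1$. Restricting each integral (4) to levels $y\ge L_{it}(s)$ and using (10), we obtain

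$$
\frac1N\Psi_{ia}(\sigma^j,\xi^j)\le\hat c_i(u_1-u_0)\psi(u_0)\le\hat c_i\int_{u_0}^{u_1}\psi+\frac{\rho K}N\big(\psi(u_0)-\psi(u_1)\big).
$$

The second inequality holds because $\psi$ is nonincreasing and one round deposits at most $\rho K/N$.

The intervals $(u_0,u_1)$ are disjoint, so the total is at most

$$
\hat c_i+\frac{\rho K}N\psi(0)\le c_i+\frac{5K}N.
$$

This proves the claim.

**(5) The ratio.** Each pair $(i,s)$ with $s\ge1$ that occurs in part (4) is a maintenance action of the benchmark. There are at most $n\sum_tz^*_t$ such actions. Thus (9) gives $\mathbb ED\le(1+5n/N)\bar V^*$. Combining this with (7),

$$
\bar V^{\rm alg}\le(1+\rho)\Big(1+\frac{5n}N\Big)\bar V^*\le\Big(2+\eta+\frac2M+\frac{15n}N\Big)\bar V^*\le(2+\eta+\varepsilon)\bar V^*.
$$

Adding $V_0\ge0$ and taking the infimum over benchmarks proves the guarantee.

**(6) The running time.** It suffices to store the current states of the copies in the tables in use. In Step 2, the deposit rate changes only at a renewal or when the level reaches the loss of a copy. There are at most $2M$ such events per component. A deposit in Step 3 requires updating at most $M$ entries, since renewing a copy twice at one stage has no further effect.

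The dominant work is to simulate $nM$ copies for at most $T$ stages in each of $N$ rounds. This takes $O(nMTN)=O(n^2T/\varepsilon^2)$ operations and evaluations. ∎

### A.5. Proof of Proposition 5

Let $W$ be the weight of a uniformly random subset of $w_1,\dots,w_r$, and let $\mu=\Pr(W<K)$. By binary search, it suffices to compare $\mu$ with numbers $\tau=(k+\frac12)2^{-r}$, where $k$ is an integer with $0\le k<2^r$.

Put $n=r+2$, $\theta=\tau/(1+\tau)<\frac12$ and $q=2^{-r-4}/(Kn)$. The setup cost is $K$, and every component has the matrix

$$
Q=\begin{pmatrix}\frac12&0&\frac12&0\\0&0&1&0\\0&0&1-q&q\\0&0&0&1\end{pmatrix}.
$$

- Component $i\le r$ starts in state 1, with PM cost 0 and CM cost $w_i/q$.
- Component $r+1$ starts failed and has zero costs. It forces a setup at stage 1.
- Component $n$ starts in state 2, with PM cost $\theta$ and CM cost $1/q$.

The only first-stage choice that matters is whether to maintain component $n$.

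Temporarily waive the setup cost at stage 3. This lowers the expected cost of any policy that performs only CM at that stage by at most $Knq=2^{-r-4}$.

No component has failed at stage 2. The total weight of the components $i\le r$ then in state 3 is distributed as $W$. The optimal expected cost from stage 2 onward is therefore $A=\mathbb E\min(K,W)$ if component $n$ is in state 1. It is $A'=\mathbb E\min(K+\theta,W+1)$ if component $n$ is in state 3. Since $W$ and $K$ are integers, $A'-A=\mu+\theta(1-\mu)$.

Apart from the forced setup, leaving component $n$ alone costs $A'$, and maintaining it costs $\theta+(A+A')/2$. The first cost minus the second is

$$
\tfrac12(A'-A)-\theta=\tfrac12(1-\theta)(\mu-\tau).
$$

Its absolute value is at least $2^{-r-3}$, so restoring the third setup cost does not change its sign. An optimal decision thus maintains component $n$ exactly when $\mu>\tau$. ∎

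### A.6. Proof of Proposition 6

Take a graph with $\nu$ vertices, edge set $E$, maximum degree three and no isolated vertices. Its minimum vertex cover has size $\mathrm{vc}$, where $\nu/6\le\mathrm{vc}\le\nu$, and $|E|\le3\nu/2$. We construct an instance with $K=1$ and $d_i=0$ such that

$$
|V^*-C_0-\mathrm{vc}|\le1 \tag{11}
$$

for a known number $C_0=O(\nu)$.

**(1) The stages.** Color the graph properly with colors $1,\dots,4$. Give the vertices of color $k$ distinct integer labels in $(4^k\nu,(4^k+1)\nu]$. Every edge $uv$ with $u<v$ then has $v>3u$, and more than $8\nu$ integers lie strictly between $u$ and $v$.

Let $H=257\nu$ and define

$$
\ell_j=2H+1-j,\qquad t_1=1,\qquad t_{j+1}=t_j+\ell_j\quad(1\le j\le H),\qquad T=t_{H+1}+2H^2.
$$

*Cell $j$* is the open interval $(t_j,t_{j+1})$. Divide $(t_{H+1},T]$ into $2H$ consecutive *blocks* of $H$ stages. Note that $H<\ell_j\le2H$ and $2t_{H+1}\le T+1$.

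**(2) The components.** For each $j\le H+1$ there is a *marker* of cost 1 that moves up one state per stage. A new unit fails $T+1-t_j$ stages after installation, and the initial unit fails at stage $t_j$. Such an initial state exists because $t_j-1\le T+1-t_j$. One maintenance action at stage $t_j$ suffices for this marker. If there is no setup at $t_j$, it needs at least two.

A *bundle* with parameters $(\tau,\Lambda,w)$ and weight $W$ consists of $B$ identical components, each of cost $W/B$. Their states are as follows.

- States $1,\dots,\Lambda$ are *safe* and advance by one per stage.
- State $\Lambda+1$ is *exposed*. It advances with probability $q$ and otherwise stays.
- Later states advance by one per stage, up to the failed state $\Lambda+w+1$.

A component that leaves the exposed state just after stage $t$ thus fails at stage $t+w$ unless maintained earlier. The initial state is $\Lambda+2-\tau$, so exposure begins at stage $\tau$. This requires $1\le\tau\le\Lambda+1$.

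There is one *guard* bundle, with parameters $(t_{H+1},T,H)$ and weight $2H$. Each edge $uv$ with $u<v$ has a bundle of weight 1 with

$$
\tau=t_{u+1}-\ell_v,\qquad\Lambda=t_v-t_u,\qquad w=\ell_v-1.
$$

These parameters are admissible, since $t_u<\tau\le1+2Hu\le1+H(v-u)\le1+\Lambda$. Every bundle has $\Lambda\ge2H$. Finally, set

$$
\bar W=|E|+2H,\qquad q=\frac1{\bar WT^2},\qquad B=\frac{2\bar WT}q,\qquad C_0=2(H+1)+2H+|E|.
$$

Every chain stays or advances by one state, so it is monotone and upper triangular. To obtain a common $m$, insert unreachable states just below failure, each leading to failure with probability one. This preserves both properties. The instance has polynomial size.

**(3) The lower bound in (11).** Fix a feasible policy. Call a stage $t$ *quiet* for a bundle if $\tau\le t\le T-w$ and there is no setup in $(t,t+w]$. After the decision at a quiet stage, each component of the bundle is safe or exposed, since any other would fail within $w$ stages.

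Call a component *irregular* if it is exposed after the decision at some quiet stage. Every other component satisfies:

$$
\text{for each quiet stage }t,\text{ it is maintained at some stage in }(t-\Lambda,t]. \tag{12}
$$

If $k$ components of the bundle are exposed after the decision at stage $t$, that stage can be quiet only if none advances in the next transition. Since $k(1-q)^k\le1/q$, each bundle has at most $T/q$ irregular components in expectation.

Add the cost of two fictitious maintenance actions for every irregular component. This adds at most $2\bar WT/(Bq)=1$ to the expected cost. We show that the augmented cost is always at least $C_0+\mathrm{vc}$, by dividing it into three parts.

(3a) For each $j$, marker $j$ and the possible setup at $t_j$ together cost at least 2. This gives $2(H+1)$.

(3b) If every block contains a setup, these setups cost at least $2H$. Otherwise the guard has a quiet stage, and by (12) it costs at least its weight $2H$.

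(3c) Let $S$ be the set of indices of cells that contain a setup. We show that these setups and the edge bundles cost at least $|E|+\mathrm{vc}$. This is clear if $|S|\ge8\nu$, so assume $|S|<8\nu$.

For each edge $uv$ there is an index $j\notin S$ with $u<j<v$. Since $w<\ell_j$, stage $t_j$ is quiet for its bundle. The bundle therefore costs at least 1.

Suppose also that $u,v\notin S$. Then both $\tau$ and $t_v$ are quiet. By (12), each component that is not irregular is maintained by stage $\tau$. As cell $u$ has no setup, it is in fact maintained by stage $t_u$. It is also maintained in $(t_v-\Lambda,t_v]=(t_u,t_v]$. The bundle thus costs at least 2.

The cost in (3c) is therefore at least $|E|+|S|$ plus the number of edges with no end in $S$. Adding one end of each such edge to the vertices in $S$ gives a vertex cover. So this cost is at least $|E|+\mathrm{vc}$, and $V^*\ge C_0+\mathrm{vc}-1$.

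**(4) The upper bound in (11).** Let $S$ be a minimum vertex cover. Form a calendar from all stages $t_j$, the last stage of each block, and the stages $t_{j+1}-1$ for $j\in S$. It has $(H+1)+2H+\mathrm{vc}$ dates, with gaps of at most $2H$. We maintain components only on these dates, and now define quiet stages with respect to the calendar.

Maintain marker $j$ at stage $t_j$. The guard has no quiet stage, and we plan no maintenance for it.

Consider the bundle of an edge $uv$. Every stage in $(t_v,T)$ is followed by a calendar date within $\ell_v-1=w$ stages. All quiet stages therefore lie in $[\tau,t_v]$.

- If $u\in S$, the dates $t_{u+1}-1=\tau+w$ and $t_{u+1}$ rule out quiet stages before $t_{u+1}$. Maintain the whole bundle at $s=t_{u+1}$.
- Otherwise $v\in S$, and the date $t_{v+1}-1=t_v+w$ shows that $t_v$ is not quiet. Maintain the whole bundle at $s=t_u$.

In both cases, all quiet stages lie in $[s,s+\Lambda)$, when the components are safe. Moreover, $s+\Lambda\ge\tau$.

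A bundle component that follows this plan is thus exposed only at stages $t\ge\tau$ that are not quiet. When it first advances from the exposed state, either its failure falls beyond the horizon or a calendar date occurs no later than the failure. From then on, maintain it at every calendar date. Since $\Lambda\ge2H$, it never fails again.

This deviation has probability at most $qT$ for each component and causes at most $T$ extra actions. Its total expected cost is at most $\bar WqT^2=1$. The setups and planned actions cost at most $C_0+\mathrm{vc}$. This completes the proof of (11).

**(5) Conclusion.** We have $C_0=O(\mathrm{vc})$. By (11), an estimate of $V^*$ within $1+\varepsilon_0$ determines $\mathrm{vc}$ with additive error $O(\varepsilon_0\,\mathrm{vc})+1$. Graphs of bounded size can be solved by enumeration. For a sufficiently small constant $\varepsilon_0$, we therefore approximate $\mathrm{vc}$ within $1+\zeta$, which is NP-hard.

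On these instances $V^*\ge1$, and every realized cost is at most $T(1+\sum_ic_i)$, which is polynomial in $\nu$. Polynomially many simulations thus estimate a policy's expected cost to any fixed relative accuracy, with high probability. A randomized polynomial-time policy with factor $1+\varepsilon_0/2$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B.1. Proof of Corollary 1

With $M=1$ and $\rho=2$, the integrand in (4) and the deposit rate in Step 2 both equal 1. Hence $\delta_{it}+\delta'_{it}=\gamma_{it}$. All finite losses are zero because $d_i=0$. Part (2) of Appendix A.4 now gives $\bar V^{\rm alg}\le2\,\mathbb ED$.

In part (4), replace the lower bound in (10) by 1, and take $\psi=1$ on $[0,1)$ and $\psi=0$ elsewhere. We still have $\int_0^\infty\psi=1$ and $\rho\psi(0)\le4$. Therefore $\mathbb ED\le(1+5n/N)\bar V^*$ as before, and $2(1+5n/N)\le2+\varepsilon$. ∎
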